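# Ordering-Flexible Multi-Robot Navigation With Quasi-Polynomially Many Equilibrium Patterns in Dimension $m\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinated guiding vector field (CGVF) steers $N$ robots along a parametrized manifold and arranges them through a potential of their $m$ virtual coordinates. A potential that keeps these coordinates apart necessarily has undesired equilibria. If the equilibria are nondegenerate and the ordering is fixed, there are at least $N!-1$ of them for a single goal. This paper asks how many are unavoidable when the ordering is flexible.

For each fixed $m\ge3$, we prove that the least number of equilibria of a nondegenerate, permutation-invariant potential with compact sublevel sets, counted up to relabeling, is $\exp(\Theta(\log^mN))$. The standard cell model has $m^{N-1}$ cells, so the improvement is from exponential to quasi-polynomial. The main step bounds the homology of the unordered configuration space uniformly over all modular representations of the symmetric group. If the parametrization has bounded first and second derivatives, a CGVF attaining the bound reaches any prescribed safe pattern from almost every safe initial state. The potential comes from an existence proof and may depend on all the robots. Safety refers to the virtual coordinates.

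## I. Introduction

In ordering-flexible coordination, the initial state decides which robot takes which place in a formation. This is expected to make coordination easier, but it cannot remove all deadlocks, since the space of safe configurations has nontrivial topology. We measure the gain by counting the equilibria that no nondegenerate potential can avoid.

### A. Related Works

A virtual coordinate removes the singular points of a path-following vector field [2] and supports platoons with spontaneous ordering [3]. Hu, Yao and Cao [1] extended this design to $m$ virtual coordinates. Their coordination term combines attraction to a target with pairwise repulsion. Their analysis shows that this term tends to zero, but does not determine or count the possible final patterns.

Topologically forced saddles are familiar from navigation functions [4] and formation control [5], and Morse theory has been used to count critical formations [6]. For labeled points in $\mathbb R^m$, the total Betti number is $N!$ [7].

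For unlabeled points, much is known about the Lusternik–Schnirelmann category and the Schwarz genus [8]–[10]. These invariants are at most linear in $N$. For nondegenerate equilibria, Cohen's mod 2 homology [7] gives a quasi-polynomial lower bound, while the Fox–Neuwirth model has $m^{N-1}$ cells [11], [12, Thm. 3.13]. We know of no earlier subexponential upper bound. The difficulty is that every representation of the symmetric group, in every characteristic, imposes its own Morse inequalities.

### B. Contribution

We prove the following, with constants depending on $m$.

1. For $m\ge2$, every prime $p$ and every $\mathbb F_pS_N$-module $V$, the homology of the unordered configuration space with coefficients in $V$ has total dimension at most $\exp(C\log^mN)\dim V$.
2. For $m\ge3$, the least number of critical points of a Morse function with compact sublevel sets on this space is $\exp(\Theta(\log^mN))$.
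3. For $m\ge3$ and under the derivative bounds used in [1], a centralized CGVF attains this order and converges almost globally to a prescribed pattern with flexible ordering.

The new ingredient is a recursion in $m$ that holds for arbitrary coefficients (Lemma 4). Its shape is suggested by James's EHP sequence [13]. Its proof uses Dold–Puppe derived functors [14] and the Tate-cohomology form of Smith theory [15]. The resolution in Lemma 7 is a simplicial version of those of Getzler [16] and Petersen [17]. The passage from homology to critical points follows ideas of Swan [18] and Sharko [19].

### C. Notation

The symmetric group on $d$ letters is $S_d$, and $|G|_p$ is the largest power of $p$ dividing $|G|$. The total dimension of the homology of a complex or simplicial vector space $X$ is $\beta(X)$. Modules over fields are finite-dimensional. In Section IV, $c$ and $C$ denote positive constants that depend only on $m$.

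Section II collects the tools and Section III states the problem. Section IV constructs the potential and the controller. Section V proves convergence and states the main theorem. Sections VI and VII contain consistency checks and the conclusion.

## II. Preliminaries

### A. Multi-Robot System and $m$-D Manifold

As in [1], robot $i$ has a position $x_i\in\mathbb R^n$ and virtual coordinates $\omega_i\in\mathbb R^m$, with
$$\dot x_i=u_i,\qquad \dot\omega_i=u_i^\omega. \tag{1}$$
The desired manifold is parametrized by $f:\mathbb R^m\to\mathbb R^n$, and the convergence error is $\Phi_i=x_i-f(\omega_i)$. A virtual target $\omega_*$ moves with constant velocity $v\ne0$. Put $\tilde\omega_i=\omega_i-\omega_*$. For a safe radius $r>0$, let
$$\mathcal X=\{\tilde\omega\in(\mathbb R^m)^N:|\tilde\omega_i-\tilde\omega_k|>r\text{ for }i\ne k\},\qquad \mathcal B=\mathcal X/S_N.$$
By dilation, $\mathcal X$ is equivariantly homotopy equivalent to the space of $N$ distinct labeled points in $\mathbb R^m$. For $m\ge3$ it is simply connected, so $\pi_1(\mathcal B)=S_N$.

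### B. Norm Images

Fix a prime $p$ and write $\mathbb F=\mathbb F_p$. For a finite group $G$ and an $\mathbb FG$-module $M$, let
$$\nu_G(M)=\Big(\sum_{g\in G}g\Big)M.$$
This additive functor has the following standard properties.

- **P1.** $\dim\nu_G(M^*)=\dim\nu_G(M)$. If $M$ is filtered by submodules, then $\dim\nu_G(\operatorname{gr}M)\le\dim\nu_G(M)$, by the rank inequality for block triangular matrices.
- **P2.** For $H\le G$, we have $\nu_G(M)\subset\nu_H(M)$ and $\nu_G\circ\operatorname{Ind}_H^G\cong\nu_H$. If $H$ is normal, then $\nu_G=\nu_{G/H}\circ\nu_H$. On free modules, $\nu_G$ is naturally isomorphic to the coinvariants.
- **P3.** $\dim\nu_G(M)$ is the multiplicity of the projective cover of the trivial module as a direct summand of $M$. In particular, it is at most $\dim M/|G|_p$.

Define the *size* of an $\mathbb FS_d$-module $M$ by
$$\|M\|=\sup_{V\ne0}\frac{\dim\nu_{S_d}(V\otimes M)}{\dim V}.$$
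Size is subadditive on direct sums and is unchanged by duals and sign twists. It does not increase on passing to a quotient or to an associated graded module. Also $\|\mathbb FS_d\|=1$.

For modules $M$ and $M'$ of $S_d$ and $S_{d'}$, let $M\cdot M'$ be the module of $S_{d+d'}$ induced from $M\boxtimes M'$. By P2,
$$\nu_{S_{d+d'}}\big(V\otimes(M\cdot M')\big)\cong\nu_{S_{d'}}\big(\nu_{S_d}(V\otimes M)\otimes M'\big). \tag{2}$$
Hence $\|M\cdot M'\|\le\|M\|\,\|M'\|$.

### C. Polynomial Functors

A *polynomial functor* will mean a strict polynomial functor over $\mathbb F$ in one or several variables [20]. Functors of given degrees form an abelian category whose objects have finite length. Evaluation and passage to a weight space $G_\mu$ are exact. A weight $\mu$ is a list of nonnegative integers, one for each basis vector of the arguments, and we write $S_\mu=\prod_jS_{\mu_j}$.

An $\mathbb FS_d$-module $V$ defines the functor
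$$F_V(W)=\nu_{S_d}(V\otimes W^{\otimes d}).$$
Its $\mu$-weight space is $\nu_{S_\mu}(V)$, so
$$\dim(F_V)_\mu\le\dim V/|S_\mu|_p. \tag{3}$$

We use the following description of the simple functors.

- **P4.** A simple functor of several variables is an external tensor product of simple functors of one variable. A simple functor of one variable has the form $\bigotimes_{j\ge0}F_{D_j}^{(j)}$, where $D_j$ is a simple $\mathbb FS_{d_j}$-module and $(j)$ is the $j$-th Frobenius twist.

Indeed, Steinberg's theorem [21, II.3.17] gives such a product with $p$-restricted simple factors $L$. Each has a nonzero, simple multilinear weight space $D$ [22, §6.4]. The adjunction maps
$$(D\otimes W^{\otimes d})_{S_d}\to L(W)\to(D\otimes W^{\otimes d})^{S_d}$$
are respectively surjective and injective, and their composite is the norm. Thus $L\cong F_D$. Since $\mathbb F=\mathbb F_p$, a Frobenius twist multiplies weights by $p$ but does not change the underlying functor on vector spaces.

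Let $K_m$ be the simplicial vector space whose normalized complex is $\mathbb F$ in degree $m$. For $m\ge1$ it is the reduced linearization of the simplicial sphere $\Delta^m/\partial\Delta^m$. Functors are applied degreewise, and therefore preserve simplicial homotopy equivalences. All normalized complexes below are bounded.

## III. Problem Formulation

**Definition 1.** A potential $U:\mathcal X\to\mathbb R$ is *admissible* if it is smooth and $S_N$-invariant, its sublevel sets are compact, and its critical points are nondegenerate. An *equilibrium pattern* is an $S_N$-orbit of critical points. The least number of equilibrium patterns of an admissible potential is denoted by $\eta(N,m)$.

Invariance makes the robots interchangeable, and compactness supplies both attraction and the safety barrier. Nondegeneracy makes the equilibria persist under small perturbations.

**Definition 2.** The team achieves *ordering-flexible navigation with pattern* $z\in\mathcal X$ if the following conditions hold.

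- **C1 (Safe convergence).** Every solution starting with $\tilde\omega(0)\in\mathcal X$ exists and remains in $\mathcal X$ for all $t\ge0$, and $\Phi_i\to0$ for all $i$.
- **C2 (Maneuvering).** For every such solution, $\tilde\omega$ converges and $\dot\omega_i\to v$ for all $i$.
- **C3 (Flexible ordering).** For almost every such initial state, the limit is a relabeling of $z$. Each relabeling attracts a nonempty open set.

**Problem 1.** Determine the growth of $\eta(N,m)$, and achieve C1–C3 with an admissible potential whose number of equilibrium patterns has this growth.

We make two assumptions.

- **A1.** $m\ge3$ and $N\ge2$.
- **A2.** The map $f$ is $C^2$, with bounded first and second derivatives.

A2 is assumption A4 of [1] and is used only in Section V.

## IV. Algorithm Design

### A. Unavoidable Equilibrium Patterns

Define
$$b(N,m)=\sup_{p,V}\frac{\sum_q\dim H_q(\mathcal B;V)}{\dim V},$$
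where $p$ ranges over the primes and $V$ over the nonzero $\mathbb F_pS_N$-modules.

**Lemma 1.** *For $m,N\ge2$, we have $\eta(N,m)\ge b(N,m)\ge\exp(c\log^mN)$.*

*Proof.* The first inequality is the Morse inequality with local coefficients.

By [7], $\bigoplus_NH_*(\mathcal B;\mathbb F_2)$ is a polynomial algebra, graded by the number of points, with $\binom{j+m-2}{m-2}$ generators of weight $2^j$ for each $j\ge0$. The number $g$ of generators with weight in $[2,N^{1/3}]$ is $\Theta(\log^{m-1}N)$. Give each of them an arbitrary integer exponent in $[0,N^{1/3}]$. For large $N$ the total weight is at most $gN^{2/3}\le N$, and a power of the generator of weight 1 supplies the rest. This produces at least $N^{g/3}$ distinct monomials.

The remaining values of $N$ are covered by decreasing $c$, since $b(N,m)\ge2$. ∎

### B. A Recursion in the Dimension

Fix $p$ and $N$. For $m\ge0$ and $0\le d\le N$, put
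$$h_m(d)=\sup_{V\ne0}\frac{\beta(F_V(K_m))}{\dim V},$$
where $V$ ranges over $\mathbb FS_d$-modules. This is finite, because the normalized complex of $K_m^{\otimes d}$ is finite-dimensional. Also $h_m(0)=1$. Let $q_j=|S_{p^j}|_p\ge2^j$, and define
$$H_m(t)=\sum_{d\le N}h_m(d)t^d,\qquad \widehat H_m(t)=\prod_{j\ge0}H_m\big(t^{p^j}/q_j\big)=\sum_d\hat h_m(d)t^d.$$

**Lemma 2.** *Let $G$ be a polynomial functor of $s$ variables, of degrees $d_1,\dots,d_s\le N$. Write its weights as $\mu=(\mu^1,\dots,\mu^s)$.*

*(a) If $\dim G_\mu\le B/|S_\mu|_p$ for all $\mu$, then*
$$\beta\big(G(K_{m_1},\dots,K_{m_s})\big)\le B\prod_i\hat h_{m_i}(d_i).$$

*(b) Suppose instead that $G_\mu=0$ unless $\mu^s=p\lambda$ for a weight $\lambda$, and that in this case $\dim G_\mu\le B/|S_{(\mu^1,\dots,\mu^{s-1},\lambda)}|_p$. Then the same bound holds with last factor $\hat h_{m_s}(d_s/p)$, read as zero if $p\nmid d_s$.*

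*Proof.* First take $s=1$. Let $L=\bigotimes_jF_{D_j}^{(j)}$ be a composition factor of $G$, where $D_j$ is a module of $S_{n_j}$. Let $\rho$ be the weight with $n_j$ entries equal to $p^j$ for each $j$. Then $\dim L_\rho\ge\prod_j\dim D_j$. The Eilenberg–Zilber and Künneth theorems give
$$\beta(L(K_m))=\prod_j\beta(F_{D_j}(K_m))\le\dim L_\rho\prod_jh_m(n_j).$$
Over all composition factors with the same sequence $(n_j)$, the numbers $\dim L_\rho$ sum to at most
$$\dim G_\rho\le B\prod_jq_j^{-n_j}.$$
Since $\beta$ is subadditive on short exact sequences, summing over $(n_j)$ proves (a).

In (b), every factor has $n_0=0$, and the hypothesis bounds $\dim G_\rho$ by $B\prod_{j\ge1}q_{j-1}^{-n_j}$. The same sum is then $B\hat h_m(d/p)$.

For several variables, P4 lets us apply this argument with one sequence $(n_j)$ for each variable. ∎

Let $E$ be the complex $\mathbb F\xrightarrow{1}\mathbb F$ in degrees 1 and 0. Symmetric groups act on tensor powers of complexes with the Koszul signs.

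**Lemma 3.** *If $p\ge5$, the underlying $\mathbb FS_p$-module of $E^{\otimes p}$ has size at most 1.*

*Proof.* This module is $\bigoplus_{j=0}^p\Lambda^j$, where $\Lambda^j=\Lambda^j(\mathbb F^p)$ is self-dual.

For $0<j<p$, the module $\Lambda^j$ is induced from $S_j\times S_{p-j}$, whose order is prime to $p$. It is therefore projective. Its ordinary character is the sum of two hook characters, of degrees $\binom{p-1}{j-1}$ and $\binom{p-1}{j}$. Neither degree is divisible by $p$, so $\Lambda^j$ is indecomposable. The characters differ for different $j$. Thus these modules are projective covers of distinct simple modules, and
$$\sum_{0<j<p}\dim\nu_{S_p}(V\otimes\Lambda^j)\le\sum_{0<j<p}\dim\operatorname{Hom}_{S_p}(\Lambda^j,V)\le\operatorname{length}V.$$

We may assume that $V$ is indecomposable. By P3, the terms $j=0$ and $j=p$ vanish unless $V$ is $\mathbb F^p$ or its sign twist. In those two cases they contribute 1 in total, and $V$ has length 3. The whole sum is then at most $4\le p=\dim V$. ∎

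**Lemma 4.** *For $m\ge1$ and $1\le d\le N$, the number $h_m(d)$ is at most twice the coefficient of $t^d$ in*
$$\widehat H_{m-1}(t)^2\,\widehat H_m(t^p).$$

*Proof.* We replace $K_m$ by an equivalent object that carries extra structure.

If $p\le3$, let $R$ be the regular representation of the cyclic group $C_p$, and let $\mathbb F\subset R$ be its invariant line. If $p\ge5$, let $R=E$, and let $\mathbb F\subset R$ be its degree-zero part. In the latter case, extend $F_V$ to complexes by its defining formula.

Let $X$ be the simplicial object that corresponds, under the Dold–Kan equivalence, to the quotient map
$$R\longrightarrow R/\mathbb F$$
placed in simplicial degrees $m$ and $m-1$. The inclusion $\mathbb F\subset R$ gives a map $K_m\to X$ that respects the group action or the internal differential. After forgetting that action or differential, but keeping the grading, it is a simplicial homotopy equivalence. Hence
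$$F_V(K_m)\longrightarrow F_V(X) \tag{4}$$
is a quasi-isomorphism. For $p\ge5$ this refers to total complexes, and follows by taking simplicial homology first.

There is also an exact sequence
$$0\to K_{m-1}\otimes(R/\mathbb F)\to X\to K_m\otimes R\to0. \tag{5}$$
A filtration of $X$ induces a filtration of $X^{\otimes d}$ that splits $S_d$-equivariantly in each degree. It therefore induces a filtration of $F_V(X)$ with associated graded object $F_V(\operatorname{gr}X)$.

**Case 1: $p\le3$.** Write $T^i$ for Tate cohomology of $C_p$, extended to bounded complexes as hypercohomology. It is 2-periodic, vanishes on free modules, and satisfies $T^i(\mathbb F)=\mathbb F$ for every $i$. The group acts trivially on the source of (4), so
$$\beta(F_V(K_m))=\dim T^0(F_V(X)).$$

Refine (5) by a composition series of $R/\mathbb F$. Then $\operatorname{gr}X$ is the sum of $K_m\otimes R$ and $p-1$ copies of $K_{m-1}$ with trivial action. Define polynomial functors
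$$G^i(W_1,\dots,W_{p-1},W)=T^i\big(F_V(W_1\oplus\dots\oplus W_{p-1}\oplus(W\otimes R))\big).$$
The filtration and the hypercohomology spectral sequence give
$$\beta(F_V(K_m))\le\sum_{i=0,1}\beta\big(G^i(K_{m-1},\dots,K_{m-1},K_m)\big).$$

Choose the basis $e_j\otimes g$, $g\in C_p$, of $W\otimes R$. The group permutes the corresponding weight spaces of $F_V$, and free orbits of weights contribute nothing to $T^i$. Above a given weight of $W$ there is a fixed weight only if the given weight is $p\lambda$. That fixed weight is unique, namely $(\lambda,\dots,\lambda)$.

By (3), every homogeneous component of $G^i$ satisfies Lemma 2(b) with $B=\dim V$. Summing over the components bounds $h_m(d)$ by twice the coefficient of $t^d$ in $\widehat H_{m-1}(t)^{p-1}\widehat H_m(t^p)$. Since $p-1\le2$, this suffices.

**Case 2: $p\ge5$.** Here $R/\mathbb F$ is a line in degree 1. Let $G(W_1,W)$ be the total homology of the complex $F_V(W_1[1]\oplus(W\otimes E))$. Use (4) and (5), and take internal homology first. This gives
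$$\beta(F_V(K_m))\le\beta\big(G(K_{m-1},K_m)\big).$$
In bidegree $(a,a')$, the weight space $G_{(\mu,\mu')}$ is the homology of
$$\nu_{S_\mu\times S_{\mu'}}\big(V\otimes\operatorname{sgn}_a\otimes E^{\otimes a'}\big). \tag{6}$$

Extend the contraction of $E$ as a derivation over the factors in the $j$-th block of $\mu'$. This is an $S_{\mu'}$-equivariant null-homotopy of multiplication by $\mu'_j$. Thus (6) is acyclic unless $\mu'=p\lambda$.

If $\mu'=p\lambda$, use P2 to pass to the subgroup $S_\mu\times\prod_j(S_p\wr S_{\lambda_j})$. First take the norm of its normal subgroup $S_p^{a'/p}$. By Lemma 3 and (2), the result has dimension at most $\dim V$. The quotient group is $S_\mu\times S_\lambda$, so P3 gives
$$\dim G_{(\mu,p\lambda)}\le\dim V/|S_{(\mu,\lambda)}|_p.$$
By Lemma 2(b), $h_m(d)$ is at most the coefficient of $t^d$ in $\widehat H_{m-1}(t)\widehat H_m(t^p)$. ∎

**Lemma 5.** *For $0<s<1$, the number $\widehat H_m(s)$ is bounded in terms of $m$ and $s$ alone. For $m\ge1$ and $N\ge2$,*
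$$\sum_{d\le N}\hat h_m(d)\le\exp(C\log^mN).$$

*Proof.* Put $u_m=\log\widehat H_m$ and
$$\gamma_m(s)=\sup_{0<t\le s}t^{-1}\log H_m(t).$$
This is finite because $H_m$ is a polynomial with constant term 1. For $0<t\le1$, the inequality $t^{p^j}/q_j\le2^{-j}t$ gives
$$u_m(t)\le\log H_m(t)+t\gamma_m(t/2)\le2t\gamma_m(t). \tag{7}$$

Let $Q=\widehat H_{m-1}(t)^2\widehat H_m(t^p)$. Lemma 4 gives $H_m(t)\le2Q-1\le Q^2$. Together with (7), this yields
$$\gamma_m(s)\le8\gamma_{m-1}(s)+4s\,\gamma_m(s^2).$$
For $s\le1/8$ it follows that $\gamma_m(s)\le16\gamma_{m-1}(s)$. Any $s<1$ reaches this range after finitely many squarings. Moreover $h_0(d)\le1$, so $\gamma_0(s)\le1/(1-s)$. Induction on $m$ now bounds $\gamma_m(s)$ independently of $p$ and $N$, which proves the first assertion.

Using $H_m\le2Q$ in the first inequality of (7), we obtain
$$u_m(t)\le C+2u_{m-1}(t)+u_m(t^p). \tag{8}$$
By P3, $h_0(d)\le p^{-\lfloor d/p\rfloor}$. Hence $u_0(t)\le C+\log\min(2p,N+1)$.

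Take $t=e^{-1/N}$ and $\kappa=\lceil\log_pN\rceil$, so that $t^{p^\kappa}\le1/e$. Applying (8) $\kappa$ times and using monotonicity gives
$$u_m(t)\le\kappa\big(C+2u_{m-1}(t)\big)+u_m(1/e).$$
By induction on $m$,
$$u_m(t)\le C\kappa^m\log\min(2p,N+1).$$
If $p\le N$, then $\kappa\le2\log N/\log p$. If $p>N$, then $\kappa=1$. In both cases $u_m(t)\le C\log^mN$. Finally, $\sum_{d\le N}\hat h_m(d)\le e\,\widehat H_m(t)$. ∎

### C. Homology With Arbitrary Coefficients

Let $A$ be the Orlik–Solomon algebra of the braid arrangement on $N$ letters over $\mathbb F$. It has exterior generators $e_{ik}=e_{ki}$ and a differential $\partial$, which is a derivation with $\partial e_{ik}=1$. It decomposes as $A=\bigoplus_\pi A_\pi$ over the set partitions of $\{1,\dots,N\}$. Here $A_\pi$ is spanned by the monomials whose graphs have the blocks of $\pi$ as components [23, Ch. 3].

As a module of the Young subgroup of $\pi$, the space $A_\pi$ is the external product of modules $L_\ell$, one for each block of size $\ell$. Moreover
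$$L_\ell^*\otimes\operatorname{sgn}\cong\operatorname{Lie}(\ell),$$
the multilinear part of the free Lie algebra on $\ell$ letters [7], [24]. Put
$$Q_d=\bigoplus_{\substack{\ell_1<\dots<\ell_j\\ \ell_1+\dots+\ell_j=d}}L_{\ell_1}\cdots L_{\ell_j},\qquad Q_0=\mathbb F.$$

**Lemma 6.** *We have $\|Q_d\|\le1$ for all $d$. In particular $\|L_\ell\|\le1$. For $\ell\ge3$, we have $\|L_\ell\|\le2/3$.*

*Proof.* Duals and sign twists preserve size, so we may replace $L_\ell$ by $\operatorname{Lie}(\ell)$ throughout. By the Poincaré–Birkhoff–Witt theorem, $Q_d$ then becomes a direct summand of an associated graded module of $\mathbb FS_d$. This proves the first bound.

Left-normed brackets span $\operatorname{Lie}(\ell)$, so it is a quotient of $\operatorname{Ind}_{S_3}^{S_\ell}\operatorname{Lie}(3)$. It remains to bound the size of the two-dimensional module $\operatorname{Lie}(3)$. For $p=3$, P3 gives $2/3$. For $p\ne3$ the module is absolutely simple, so the invariants of $V\otimes\operatorname{Lie}(3)$ have dimension at most $\frac12\dim V$. ∎

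**Lemma 7.** *For $m,N\ge2$, we have $b(N,m)\le\exp(C\log^mN)$.*

*Proof.* **Step 1: A resolution.** Let $Z=(\Delta^m/\partial\Delta^m)^{\wedge N}$. For a partition $\pi$, let $Z_\pi\subset Z$ be the diagonal on which coordinates in the same block agree. Let $Z'$ be the union of the $Z_\pi$ with $\pi$ not discrete.

The reduced normalized chain complex $P=\widetilde C_*(Z/Z')$ is a bounded complex of free $\mathbb FS_N$-modules. The realization of $Z/Z'$ is the one-point compactification of the labeled configuration space. By P2, $\nu_{S_N}(V\otimes P)$ computes the Borel–Moore homology of the unlabeled space with coefficients in $V$. By Poincaré duality, it suffices to bound $\beta(\nu_{S_N}(V\otimes P))/\dim V$ for all $p$ and $V$.

Consider the subcomplex
$$Y=\bigoplus_\pi A_\pi\otimes\widetilde C_*(Z_\pi)\ \subset\ A\otimes\widetilde C_*(Z).$$
A nondegenerate simplex with exact coincidence partition $\tau$ has as its coefficient space the subalgebra generated by those $e_{ik}$ with $i,k$ in a common block of $\tau$. If $\tau$ is not discrete, multiplication by one such generator contracts this subalgebra. The projection $Y\to P$ is therefore an equivariant quasi-isomorphism.

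Since $P$ is bounded and free, this map has a section up to equivariant chain homotopy. Consequently,
$$\beta\big(\nu_{S_N}(V\otimes P)\big)\le\beta\big(\nu_{S_N}(V\otimes Y)\big).$$

**Step 2: Separating the block sizes.** Filter $Y$ by the degree in $A$. This filtration splits as a filtration of modules, so it is respected by $\nu_{S_N}(V\otimes-)$.

For $a=(a_\ell)$ with $\sum\ell a_\ell=N$, let $L^a$ be the induction product of $a_\ell$ copies of each $L_\ell$. Choose $\pi$ of type $a$, with Young subgroup $S_\pi$, and put
$$V_a=\nu_{S_\pi}(V\otimes A_\pi).$$
Then $\dim V_a=\dim\nu_{S_N}(V\otimes L^a)$. The group $S_\pi$ acts trivially on $Z_\pi$, and the stabilizer of $\pi$ modulo $S_\pi$ is $\prod_\ell S_{a_\ell}$. By P2, the part of type $a$ in the associated graded complex is, up to a shift, the normalized complex of
$$\nu_{\prod S_{a_\ell}}\Big(V_a\otimes\bigotimes_\ell K_m^{\otimes a_\ell}\Big).$$
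By P3, Lemma 2(a) applies with $B=\dim V_a$. We obtain
$$\beta\big(\nu_{S_N}(V\otimes P)\big)\le\sum_a\dim\nu_{S_N}(V\otimes L^a)\prod_\ell\hat h_m(a_\ell). \tag{9}$$

**Step 3: Summation.** Let $a_0=\lceil\log N/\log(9/8)\rceil$. Call $\ell$ *heavy* if $a_\ell>a_0$, and *light* otherwise.

By Lemma 5, there is an integer $C_1=C_1(m)$ with $\hat h_m(j)\le C_1^j$ for all $j$. Put $s=C_1a_0$. For $1\le j\le a_0$,
$$\hat h_m(j)\le(s/j)^j\le\binom sj.$$

Fix the heavy multiplicities, and let $d$ be the number of remaining letters. By (2), taking the norm over the heavy blocks produces an $\mathbb FS_d$-module $V'$ with
$$\dim V'\le\dim V\prod_{\ell\text{ heavy}}\|L_\ell\|^{a_\ell}.$$
For a light type $a'$ of total size $d$, the module $L^{a'}$ occurs exactly $\prod_\ell\binom s{a'_\ell}$ times in the expansion of
$$\bigoplus_{d_1+\dots+d_s=d}Q_{d_1}\cdots Q_{d_s}.$$
By Lemma 6, this module has size at most $(N+1)^s$. Hence
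$$\sum_{a'\text{ light}}\dim\nu_{S_d}(V'\otimes L^{a'})\prod_\ell\hat h_m(a'_\ell)\le(N+1)^s\dim V'.$$

Summing over the heavy multiplicities bounds (9) by
$$\dim V\,(N+1)^s\prod_{\ell=1}^N\Big(1+\sum_{a_0<j\le N}\hat h_m(j)\|L_\ell\|^j\Big).$$
By Lemmas 5 and 6, each factor with $\ell\le2$ is at most $\exp(C\log^mN)$. Each factor with $\ell\ge3$ is at most
$$1+(8/9)^{a_0}\widehat H_m(3/4)\le1+C/N.$$
Finally, $(N+1)^s\le\exp(C\log^2N)$. Since $m\ge2$, the lemma follows. ∎

### D. A Feasible Potential

Let $\Lambda=\mathbb ZS_N$. By a *simple module* we now mean a simple $\mathbb F_pS_N$-module for some prime $p$. A vector in a free $\Lambda$-module is *unimodular* if some $\Lambda$-linear functional sends it to 1. The next lemma is the usual Serre–Bass argument in dimension one.

**Lemma 8.** *Let $\partial:\Lambda^a\to\Lambda^{a'}$ be $\Lambda$-linear. If $\operatorname{rank}(\partial\otimes_\Lambda D)\ge2\dim D$ for every simple module $D$, then the image of $\partial$ contains a unimodular vector.*

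*Proof.* Call a tuple of $j$ vectors *split at $p$* if the evaluation map $\operatorname{Hom}_\Lambda(\Lambda^{a'},\Lambda)\to\Lambda^j$ is onto modulo $p$. The cokernel of this map is a finitely generated abelian group. Thus a tuple that is split at one prime is split at all but finitely many, and a vector that is split at every prime is unimodular.

By Nakayama's lemma, being split at $p$ can be tested in the simple quotients $\operatorname{End}_{\mathbb F_p}(D)$ of $\Lambda/p\Lambda$. Over each such quotient, the hypothesis says that the image of $\partial$ contains a free direct summand of rank two. The Chinese remainder theorem allows independent choices in finitely many of these images.

Choose $w$ in the image of $\partial$ as the first member of a pair in the image that is split at 2. Let $\Sigma$ be the finite set of odd primes at which $w$ is not split. Choose $w'$ in the image so that $(w,w')$ is split at 2 and $w+w'$ is split at each prime of $\Sigma$.

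Let $\Sigma'$ be the finite set of primes outside $\Sigma$ at which $(w,w')$ is not split. Take an integer $k$ congruent to 1 modulo the primes of $\Sigma$ and to 0 modulo those of $\Sigma'$. Then $w+kw'$ is split at every prime. ∎

We use two classical facts.

- **P5** [25]. For $a\ge3$, the elementary matrices over $\Lambda$ act transitively on the unimodular vectors of $\Lambda^a$.
- **P6** (the handle lemmas of the $s$-cobordism theorem [19], [26]). Consider a compact connected cobordism of dimension $e\ge6$ whose ends are connected and whose two boundary inclusions induce isomorphisms on $\pi_1$. It has a handle decomposition with all indices in $[2,e-2]$. In such a decomposition, handle slides realize elementary basis changes of the $\mathbb Z\pi_1$-chain complex. If the boundary of one basis element equals another, the corresponding handles can be cancelled.

**Lemma 9.** *Under A1, for every $z\in\mathcal X$ there is an admissible potential whose local minima are exactly the relabelings of $z$, and which has at most*
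$$10\,mN\,\big(b(N,m)+N^2\big)$$
*equilibrium patterns.*

*Proof.* **Step 1: A cobordism.** Put $e=mN\ge6$. Splitting off the centroid gives $\mathcal B\cong\mathbb R^m\times\mathcal B_0$. On centered configurations, the invariant function
$$\sum_i|\tilde\omega_i|^2+\sum_{i<k}\big(|\tilde\omega_i-\tilde\omega_k|^2-r^2\big)^{-1}$$
has compact sublevel sets. Being semialgebraic, it has finitely many critical values. Hence $\mathcal B_0$ is diffeomorphic to the interior of a compact manifold $\mathcal W_0$.

Therefore $\mathcal B$ is the interior of the product $\mathcal W$ of $\mathcal W_0$ with an $m$-disc, with corners rounded. This manifold has a handle decomposition with indices at most $e-m\le e-3$. So $\partial\mathcal W$ is connected and $\pi_1(\partial\mathcal W)\cong\pi_1(\mathcal W)=S_N$.

By general position, embed the 2-complex of the Coxeter presentation of $S_N$ in the interior, inducing an isomorphism on $\pi_1$. Thicken it to a handlebody $\mathcal W'$ with one 0-handle and $N+\binom N2\le N^2$ handles in total. The 2-complex has codimension at least 4, so $\mathcal W\setminus\operatorname{int}\mathcal W'$ satisfies P6.

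**Step 2: A minimal decomposition.** Among the decompositions of this cobordism with indices in $[2,e-2]$, choose one with the fewest handles. Let $a_q$ be its number of $q$-handles, and let $\partial_q:\Lambda^{a_q}\to\Lambda^{a_{q-1}}$ be the boundary maps. For a simple module $D$, put
$$\rho_q(D)=\frac{\operatorname{rank}(\partial_q\otimes_\Lambda D)}{\dim D},\qquad b_q(D)=\frac{\dim H_q(\mathcal W,\mathcal W';D)}{\dim D}.$$
Writing $b'=b(N,m)+N^2$, we have
$$a_q=\rho_q(D)+\rho_{q+1}(D)+b_q(D),\qquad\sum_qb_q(D)\le b'. \tag{10}$$

We claim that for each $q$, some simple module $D$ has $\rho_q(D)\le2$. Otherwise $a_q,a_{q-1}\ge3$, and Lemma 8 gives a vector $w$ with $\partial_qw$ unimodular. Then $w$ is unimodular too. By P5 and P6, we can make both of them basis vectors and cancel two handles. This contradicts minimality.

The numbers $a_q$ do not depend on $D$. Taking alternating sums in (10) therefore gives
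$$|\rho_q(D)-\rho_q(D')|\le2b'$$
for any two simple modules, even in different characteristics. Thus $\rho_q(D)\le2+2b'$ for all $q$ and $D$. Including the handles of $\mathcal W'$, the total number of handles is at most
$$N^2+b'+2e(2+2b')\le10eb'.$$

**Step 3: The potential.** Take a Morse function on $\mathcal W$ for this decomposition, with the boundary as its regular top level. Compose it with an increasing diffeomorphism that sends the top value to $+\infty$. The resulting function on $\mathcal B$ has compact sublevel sets and exactly one local minimum. A compactly supported diffeomorphism of the connected manifold $\mathcal B$ moves this minimum to the class of $z$. The pullback to $\mathcal X$ is the required potential. ∎

### E. CGVF Controller Design

Let $U$ be the potential of Lemma 9. Put $J_i=Df(\omega_i)$ and choose a gain $g>0$. We replace the attraction–repulsion term of [1] by $-\nabla_iU$:
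$$u_i=J_iv-g\Phi_i,\qquad u_i^\omega=v+gJ_i^{\mathsf T}\Phi_i-\nabla_iU(\tilde\omega). \tag{11}$$
This law commutes with every relabeling of the robots.

## V. Convergence Analysis

Put $y=(\Phi_i,\tilde\omega_i)_{i=1}^N$ and
$$\mathcal E(y)=\frac g2\sum_i|\Phi_i|^2+U(\tilde\omega).$$
Substituting (11) into (1) gives
$$\dot y=-\mathcal G(t,y)\nabla\mathcal E(y),\qquad \mathcal G=\operatorname{diag}(\Gamma_i\Gamma_i^{\mathsf T}),\qquad \Gamma_i=\begin{bmatrix}I_n&-J_i\\0&I_m\end{bmatrix}. \tag{12}$$
Under A2, the matrix $\mathcal G$ is bounded, uniformly positive definite, and Lipschitz in $y$ uniformly in $t$. The equilibria of (12) are exactly the points with $\Phi=0$ and $\nabla U=0$.

**Lemma 10.** *Under A1–A2, every solution of (12) starting with $\tilde\omega\in\mathcal X$ converges to an equilibrium, and C1–C2 hold.*

*Proof.* There is $\alpha>0$ with $\dot{\mathcal E}\le-\alpha|\nabla\mathcal E|^2$. The solution therefore remains in a compact subset of $\mathbb R^{nN}\times\mathcal X$ and exists for all $t\ge0$.

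The function $|\nabla\mathcal E(y(t))|^2$ is integrable, and it is uniformly continuous because $\dot y$ is bounded. By Barbalat's lemma it tends to zero. The limit set is connected and consists of critical points, of which there are finitely many. So $y$ converges to one of them. Equation (12) then gives $\dot y\to0$, and hence $\dot\omega_i\to v$. ∎

**Lemma 11.** *Under A1–A2, condition C3 holds.*

*Proof.* Each local minimum of $\mathcal E$ attracts the component containing it of a slightly higher open sublevel set. It remains to show that any other critical point $y^*$ attracts a null set.

The Hessian $\mathcal H$ of $\mathcal E$ at $y^*$ is invertible and has a negative eigenvalue. Let $\delta$ be the difference of two solutions in the closed $\varepsilon$-ball about $y^*$. Uniformly in $t$,
$$\dot\delta=-\mathcal G(t,y^*)\mathcal H\delta+O(\varepsilon|\delta|).$$
For small $\varepsilon$ and some $\alpha'>0$, it follows that
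$$\frac d{dt}\big(\delta^{\mathsf T}\mathcal H\delta\big)\le-\alpha'|\delta|^2.$$
If $\delta^{\mathsf T}\mathcal H\delta$ is negative at some time, then it decreases at a rate bounded away from zero while both solutions stay in the ball. They cannot both stay there forever.

For an integer $T\ge0$, let $\Sigma_T$ be the closed set of states at time $T$ whose solutions remain in the ball afterwards. A line parallel to an eigenvector of $\mathcal H$ with negative eigenvalue meets $\Sigma_T$ at most once. By Fubini's theorem, $\Sigma_T$ is null.

The solution map from time 0 to time $T$ is a $C^1$ diffeomorphism onto its image, so the preimage of $\Sigma_T$ is null. Every initial state attracted to $y^*$ lies in one of these countably many preimages. ∎

**Theorem 1.** *For each $m\ge3$ there are constants $c,C>0$ such that, for all $N\ge2$,*
$$\exp(c\log^mN)\le\eta(N,m)\le\exp(C\log^mN).$$
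*For every $z\in\mathcal X$, the upper bound is met by an admissible potential whose only local minima are the relabelings of $z$. If A2 holds, the controller (11) with this potential achieves C1–C3.*

*Proof.* Lemma 1 gives the lower bound. Lemmas 7 and 9 give the potential and the upper bound. Lemmas 10 and 11 give C1–C3. ∎

**Remark 1.** The count is taken up to relabeling, or equivalently per goal state. In labeled coordinates, the potential has $N!$ goals and $N!$ copies of every other pattern. A nondegenerate fixed-ordering potential with compact sublevel sets has a single goal and at least $N!-1$ other equilibria, because the total Betti number of $\mathcal X$ is $N!$.

## VI. Verification

Since the construction is not numerical, we check it against cases that can be computed by hand.

**Two robots.** Put $w=\tilde\omega_1-\tilde\omega_2$. The potential
$$U=|\tilde\omega_1+\tilde\omega_2|^2+|w|+\frac1{|w|-r}+\sum_{j=1}^m\frac{j\,w_j^2}{|w|^2}$$
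is admissible and has one equilibrium pattern on each coordinate axis. Since $\mathcal B\simeq\mathbb{RP}^{m-1}$, we obtain $\eta(2,m)=b(2,m)=m$.

**Trivial coefficients, $p=2$.** Here $F_V$ is an exterior power. Summed over all degrees, the series of the numbers $\beta(F_V(K_m))$ is Cohen's series
$$P_m(t)=\prod_{j\ge0}(1-t^{2^j})^{-\binom{j+m-2}{m-2}}.$$
For $m\ge3$, Pascal's rule gives $P_m(t)=P_{m-1}(t)P_m(t^2)$. This is the pattern of Case 1 of Lemma 4.

**Trivial coefficients, $p\ge5$.** Here $F_V$ is a truncated symmetric power. Its values on $K_1$ compute $\operatorname{Tor}^{\mathbb F[y]/(y^p)}(\mathbb F,\mathbb F)$, whose weight series is $(1+t)/(1-t^p)$. In Case 2 of Lemma 4, the functor $G$ is the tensor product of the exterior algebras on $W_1$ and on $W^{(1)}$. Evaluating it on $(K_0,K_1)$ gives the same series.

## VII. Conclusion

With $m\ge3$ virtual coordinates, the least number of nondegenerate equilibrium patterns of an ordering-flexible potential is $\exp(\Theta(\log^mN))$, whereas a fixed ordering requires at least $N!$ equilibria. Under A2, this order is compatible with almost-global convergence to any prescribed safe pattern.

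The theorem is asymptotic, and its constants have not been optimized. It does not provide a pairwise or finite-range potential. As in [1], it separates the virtual coordinates rather than the physical positions. For $m=2$, Lemmas 1 and 7 still hold, but the fundamental group is the braid group and Lemma 9 does not apply. The growth of $\eta(N,2)$ is not determined here.
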